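# Sharp Piecewise Constant Control of a Spherical Rolling Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many constant wheel commands are needed to steer Ohsawa's kinematic model of a spherical robot with two internal wheels. The physical parameters are arbitrary positive numbers, the wheel speeds may have either sign, and the wheel angles are counted as real numbers. We show that three commands reach every position and orientation, and that four reach every position, orientation, and pair of wheel angles. In particular, every position and orientation is the holonomy of a quadrilateral in the shape space. For approximate steering the corresponding numbers are two and three. For exact steering within a constant factor of the minimal control length, they are four and six. None of these numbers can be lowered.

## 1. Introduction

### 1.1. Steering a Spherical Robot

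The *Sphericle* of Bicchi et al. [2] and the toy robot *Sphero* are spherical shells driven from the inside by a two-wheeled unit. Ohsawa [11] described their kinematics by a principal connection over the space of wheel angles, with structure group $\mathsf G=\mathsf{SO}(3)\times\mathbb R^2$. His Theorem 4.1 states that the robot is *fiber controllable* in the sense of Kelly and Murray [8]: some control takes the shell to any given orientation and position. It leaves the final wheel angles unspecified, and it bounds neither the complexity nor the cost of the control.

The simplest instruction for such a robot is to hold both wheel speeds constant for some time. We call this a *command*, and we ask how many commands are needed.

The closest earlier result concerns a ball that rolls without twisting. Hammersley [7] proved that three straight rolls join any two of its states; see Biscolla, Llibre, and Oliva [3] for another proof. Planners for that ball using circular arcs appear in Li and Canny [9] and in Mukherjee, Minor, and Pukrushpan [10]. These results do not answer our question. For the robot, a change of direction is itself a command, it twists the shell, and the wheel angles add two dimensions to the problem. A related count is that of the segments of horizontal broken lines in Carnot groups. For example, Greshnov and Kostyrkin [5] show that six segments suffice in the Cartan group, improving on Greshnov and Zhukov [6].

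### 1.2. Main Results and Outline

Let $d$ be the infimum of the length $\int\|u\|\,dt$ over all controls $u$ that reach a given target. For all positive values of the parameters, with unrestricted wheel speeds and real wheel angles, the least number of commands that serves all targets is as follows.

| Prescribed at the end | Approximately (Theorem 4.1) | Exactly (Theorem 3.3) | Exactly, with length $\le Cd$ (Theorem 5.4) |
|---|:-:|:-:|:-:|
| orientation and position | 2 | 3 | 4 |
| orientation, position, and wheel angles | 3 | 4 | 6 |

Here $C$ depends only on the parameters of the robot; we do not compute it. The numbers in the middle column are achieved with length at most $C(1+d)$, so the extra commands in the last column are needed only for nearby targets.

In Section 2 we rewrite the model as an invariant system on a Lie group. Section 3 treats exact steering. Its main idea is that a small relative change of a long command sets the phases of the planar and spherical motions independently. Section 4 applies this idea to approximate steering. Section 5 treats nearby targets by the standard method of nilpotent approximation (see Bellaïche [1]). There the answer is decided by an explicit hexagon, an explicit quadrilateral, and a rigidity property of pentagons.

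We do not use Theorem 4.1 of [11]. The rank computation given there treats $\mathfrak{so}(3)$ and $\mathbb R^2$ separately, and the three vectors it uses cannot span their five-dimensional sum. Our argument therefore also supplies a complete proof of that theorem.

## 2. Robot Kinematics

### 2.1. Kinematic Control System

Let $r$ and $\rho$ be the radii of the shell and the wheels, $2w$ the track width, and $h$ the depth of the wheel contacts below the center. Let $I_{\rm s}$ and $J$ be the moments of inertia of the shell and the unit. All six parameters are positive. In terms of the wheel angles $\varphi=(\varphi_1,\varphi_2)$, set

$$
s=\frac{\rho}{2h}(\varphi_1+\varphi_2),\qquad \psi=c(\varphi_1-\varphi_2),\qquad c=\frac{\rho I_{\rm s}}{2w(I_{\rm s}+J)},\qquad \lambda=1+\frac J{I_{\rm s}} .
$$

The system [11, Eq. (9)] for the orientation $R\in\mathsf{SO}(3)$ and the position $\mathbf x\in\mathbb R^2$ is

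$$
\dot\varphi=u,\qquad \dot{\mathbf x}=r\dot s\,(-\sin\psi,\cos\psi),\qquad \dot R=\hat{\boldsymbol\omega}R,\qquad
\boldsymbol\omega=-\big(\dot s\cos\psi,\ \dot s\sin\psi,\ (\lambda-1)\dot\psi\big), \tag{1}
$$

where $\hat{\mathbf a}\mathbf b=\mathbf a\times\mathbf b$, and $u$ is an integrable $\mathbb R^2$-valued control. The coefficients are $2\pi$-periodic in $\varphi_1,\varphi_2$ only when $c$ is an integer. We therefore take $\mathbb R^2$ as the shape space and $Q=\mathbb R^2\times\mathsf G$ as the configuration space.

### 2.2. Group Structure

With $z=(x_2-ix_1)/r\in\mathbb C$ and $U=R^{-1}\exp(\psi\hat{\mathbf e}_3)$, the system (1) becomes

$$
\dot z=e^{i\psi}\dot s,\qquad \dot U=U(\dot s\,\hat{\mathbf e}_1+\lambda\dot\psi\,\hat{\mathbf e}_3). \tag{2}
$$

This is left invariant for the group law on $Q$ given by

$$
(s,\psi,z,U)(s',\psi',z',U')=(s+s',\ \psi+\psi',\ z+e^{i\psi}z',\ UU').
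$$

Two configurations have the same $(R,\mathbf x)$ if and only if they lie in the same left coset of the closed subgroup

$$
K=\{(s,\psi,0,\exp(\psi\hat{\mathbf e}_3)) : s,\psi\in\mathbb R\}.
$$

Hence we may always start at the identity. A target is either a point $q\in Q$ or, for fiber control, a coset $qK$. Note that $qK$ depends only on $(e^{i\psi},z,U)$.

We measure the length of a control by the Euclidean length of the curve $(s,\psi)$, which agrees with $\int\|u\|\,dt$ up to constant factors. We write $d(q)$ and $d(qK)$ for the infima of the lengths needed to reach the two kinds of target. By (2),

$$
d(q)\ge\max\{|s|,|\psi|,|z|\},\qquad d(qK)\ge|z|. \tag{3}
$$

### 2.3. Commands

We identify a command with its increment $v=(\sigma,\theta)$ of $(s,\psi)$, and we allow $v=0$. It acts as right multiplication by

$$
E(v)=\Big(\sigma,\ \theta,\ \sigma e^{i\theta/2}\,\frac{\sin(\theta/2)}{\theta/2},\ \exp(\sigma\hat{\mathbf e}_1+\lambda\theta\hat{\mathbf e}_3)\Big). \tag{4}
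$$

Thus $n$ commands reach $E(v_1,\dots,v_n):=E(v_1)\cdots E(v_n)$ with length $\sum|v_j|$.

Regard $(e^{i\psi},z)$ as the planar motion $\xi\mapsto z+e^{i\psi}\xi$. If $\theta\neq0$ and $a=\sigma/\theta$, the planar part of (4) is the rotation $P_a(\theta)$ by the angle $\theta$ about the point $ia$. The last component is the rotation by $\theta\sqrt{a^2+\lambda^2}$ about

$$
\mathbf n(a)=(a,0,\lambda)/\sqrt{a^2+\lambda^2}.
$$

We set $\mathbf n(\infty)=\mathbf e_1$ and $W_a(\beta)=\exp(\beta\hat{\mathbf n}(a))$.

We will repeatedly use the following standard fact.

**Lemma 2.1.** *Let $f$ be a smooth map that is a submersion at $p$. There are a compact neighborhood $D$ of $p$ and a neighborhood $V$ of $f(p)$ such that $g(D)\supset V$ for every continuous map $g$ that is uniformly close enough to $f$ on $D$.*

*Proof.* After restricting to a slice and choosing coordinates, $f$ is the identity on the closed unit ball. If $|g-f|\le1/2$ there and $|y|\le1/2$, then $x\mapsto x-g(x)+y$ has a fixed point by Brouwer's theorem. ∎

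## 3. Exact Controllability

### 3.1. Decoupled Rotations

Let us first treat the planar and spherical angles as independent variables $\alpha,\beta\in\mathbb R^3$. For $a=(a_1,a_2,a_3)$ with $a_1,a_3\in\mathbb R$ and $a_2\in\mathbb R\cup\{\infty\}$, define

$$
\Psi_a(\alpha,\beta)=\big(e^{i(\alpha_1+\alpha_2+\alpha_3)},\ Z_a(\alpha),\ W_a(\beta)\big),\qquad W_a(\beta)=W_{a_1}(\beta_1)W_{a_2}(\beta_2)W_{a_3}(\beta_3),
$$

where

$$
Z_a(\alpha)=\begin{cases}\big(P_{a_1}(\alpha_1)P_{a_2}(\alpha_2)P_{a_3}(\alpha_3)\big)(0),& a_2\in\mathbb R,\\[2pt] \pi e^{i(\alpha_1+\alpha_2/2)}\sin(\alpha_2/2)/\alpha_2,& a_2=\infty.\end{cases}
$$

Call $(e^{i\psi},\zeta,U)\in\mathbb S^1\times\mathbb C\times\mathsf{SO}(3)$ *generic* if $e^{i\psi}\ne1$ and $U\mathbf e_1\ne\pm\mathbf e_1$. The next lemma rests on the classical decomposition of a rotation about three given axes (see Davenport [4]).

**Lemma 3.1.** *Let $(e^{i\psi},\zeta,U)$ be generic. For all $a$ in a nonempty open subset of $\mathbb R^3$, the map $\Psi_a$ takes this value at a point where it is a local diffeomorphism. If $|\zeta|=1$, the same holds with $a_2=\infty$ for all $(a_1,a_3)$ in a nonempty open subset of $\mathbb R^2$.*

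*Proof.* Write $\mathbf n_j=\mathbf n(a_j)$ and $\kappa=(\mathbf n_1\cdot\mathbf n_2)(\mathbf n_3\cdot\mathbf n_2)$. The three axes are coplanar, so

$$
\mathbf n_1\cdot W_{a_2}(\beta_2)\mathbf n_3=\kappa+(\mathbf n_1\cdot\mathbf n_3-\kappa)\cos\beta_2 .
$$

Suppose that

$$
|\mathbf n_1\cdot U\mathbf n_3-\kappa|<|\mathbf n_1\cdot\mathbf n_3-\kappa|. \tag{5}
$$

Then we can choose $\beta_2$ so that $W_{a_2}(\beta_2)\mathbf n_3$ and $U\mathbf n_3$ lie on the same nondegenerate circle about $\mathbf n_1$. Choose $\beta_1$ to rotate the first point to the second. The remaining rotation fixes $\mathbf n_3$, and so determines $\beta_3$. These choices are locally smooth in $U$. Hence $W_a$ takes the value $U$ at a point where it is a local diffeomorphism.

For finite $a_2$, the same argument applies to the planar motion $g(\xi)=\zeta+e^{i\psi}\xi$, provided that

$$
\big||a_1-a_2|-|a_3-a_2|\big|<|g(ia_3)-ia_1|<|a_1-a_2|+|a_3-a_2|. \tag{6}
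$$

Both conditions are open in $a$, so it suffices to exhibit one solution.

Take $a=(b,-\lambda^2/b,b)$, so that $\mathbf n_1=\mathbf n_3\perp\mathbf n_2$. Then (5) says that $U\mathbf n(b)\neq\pm\mathbf n(b)$. This fails for at most two values of $b$, since otherwise two of these vectors share an eigenvalue and $U\mathbf e_1=\pm\mathbf e_1$. Condition (6) reads $0<|g(ib)-ib|<2|b+\lambda^2/b|$. It holds for all small $b>0$, because $g$ has only one fixed point.

For $a_2=\infty$, condition (5) reads

$$
|(U_{11}-1)a_1a_3+\lambda U_{13}a_1+\lambda U_{31}a_3+\lambda^2U_{33}|<\lambda^2 .
$$

The polynomial on the left has a real zero because $U_{11}\neq1$. Finally, $\pi\sin(\alpha_2/2)/\alpha_2$ has the value $1$ and a nonzero derivative at $\alpha_2=\pi$. With this $\alpha_2$, the angle $\alpha_1$ adjusts $\arg\zeta$ and $\alpha_3$ adjusts $e^{i\psi}$, with invertible Jacobian. ∎

### 3.2. Long Commands

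We now show that long commands realize the decoupled rotations in the limit.

**Lemma 3.2.** *Let $v^N=(\sigma^N,\theta^N)$ satisfy $|\sigma^N|\to\infty$. Suppose that the lines spanned by $(\sigma^N,0,\lambda\theta^N)$ converge to $\mathbb R\,\mathbf n(a)$, where $a\ne0$ and possibly $a=\infty$. Along a subsequence there are commands $v^N(\alpha,\beta)$, defined and continuous on any given compact subset of $\mathbb R^2$ for large $N$, such that:*

1. *the second component of $v^N(\alpha,\beta)$ is $\alpha+2\pi\lfloor\theta^N/2\pi\rfloor$;*
2. *the $\mathsf{SO}(3)$-component of $E(v^N(\alpha,\beta))$ converges to $W_a(\beta)$;*
3. *$v^N(\alpha,\beta)-v^N$ converges to an affine function of $(\alpha,\beta)$, in whose first component $\beta$ has the coefficient $1/(\mathbf n(a)\cdot\mathbf e_1)$.*

*The convergence is uniform on compact sets.*

*Proof.* Write $\mathbf n(a)=(n',0,n'')$, so that $n'\ne0$. Let $\nu^N=\pm|(\sigma^N,0,\lambda\theta^N)|$, with the sign chosen so that $(\sigma^N,0,\lambda\theta^N)/\nu^N\to\mathbf n(a)$. Define $v^N(\alpha,\beta)=(\sigma,\theta)$ by

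$$
\theta=\alpha+2\pi\lfloor\theta^N/2\pi\rfloor,\qquad \nu=\beta+2\pi\lfloor\nu^N/2\pi\rfloor,\qquad \sigma=\operatorname{sgn}(\sigma^N)\sqrt{\nu^2-\lambda^2\theta^2}.
$$

Along a subsequence, $\theta-\theta^N$ and $\nu-\nu^N$ converge to $\alpha$ and $\beta$ plus constants. The radicand is $(\sigma^N)^2+O(|\sigma^N|)$, so $\sigma$ is well defined and $\sigma-\sigma^N$ is bounded. The rotation in (4) has the angle $\nu\equiv\beta \pmod{2\pi}$ and the axis $(\sigma,0,\lambda\theta)/\nu\to\mathbf n(a)$. This proves the first two assertions.

Dividing the identity

$$
\sigma^2-(\sigma^N)^2=\nu^2-(\nu^N)^2-\lambda^2\big(\theta^2-(\theta^N)^2\big)
$$

by $2\nu^N$ gives $n'(\sigma-\sigma^N)=(\nu-\nu^N)-\lambda n''(\theta-\theta^N)+o(1)$, which proves the third. ∎

Let $a$ be a triple as in Section 3.1, with nonzero entries. We apply the lemma to three *reference commands*

$$
v_j^N=\tau_j^N(a_j,1),\quad|\tau_j^N|\to\infty\quad\text{if }a_j\in\mathbb R,\qquad\qquad v_2^N=(\pi L_N/2,\,0)\quad\text{if }a_2=\infty. \tag{7}
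$$

Here $L_N\to\infty$ if $a_2=\infty$, and we set $L_N=1$ otherwise. Let $(s,\psi,z,U)$ be the point reached by the three commands $v_j^N(\alpha_j,\beta_j)$. Then, uniformly on compact sets,

$$
(e^{i\psi},\,z/L_N,\,U)\longrightarrow\Psi_a(\alpha,\beta). \tag{8}
$$

Indeed, for finite $a_j$ the ratio $\sigma/\theta$ of the $j$-th command tends to $a_j$, so its planar part tends to $P_{a_j}(\alpha_j)$. If $a_2=\infty$, the second command is $(\pi L_N/2+O(1),\alpha_2)$ and the other two displacements are bounded, so (8) follows from (4).

### 3.3. Three and Four Commands

**Theorem 3.3.** *There is a constant $C$, depending only on the parameters of the robot, such that:*

1. *every orientation and position $qK$ is reached by three commands of total length at most $C(1+d(qK))$;*
2. *every configuration $q\in Q$ is reached by four commands of total length at most $C(1+d(q))$.*

*In each case, the targets reached with one command fewer form a set of measure zero.*

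*Proof.* The last assertion holds because these targets form smooth images of $\mathbb R^4$ in the five-dimensional space $Q/K$ and of $\mathbb R^6$ in the seven-dimensional space $Q$.

By (3), it suffices to prove the bounds with $d$ replaced by $|z|$ in the first case and by $|s|+|\psi|+|z|$ in the second. Suppose that one of these bounds fails for every $C$. Then there are targets given by $q_N=(s_N,\psi_N,z_N,U_N)$ that cannot be reached, with the stated number of commands, with length at most $ND_N$. Here

$$
D_N=N(1+|z_N|)\qquad\text{or}\qquad D_N=N(1+|s_N|+|\psi_N|+|z_N|),
$$

respectively. We obtain a contradiction by reaching a subsequence of them with length $O(D_N)$.

Passing to a subsequence, either $z_N$ is bounded and we put $L_N=1$, or $L_N:=|z_N|\to\infty$. We will use Lemma 3.1 with finite $a_2$ in the former case and with $a_2=\infty$ in the latter. We may also assume that

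$$
(e^{i\psi_N},z_N/L_N,U_N)\to(e^{i\psi_*},\zeta,U_*).
$$

*Three commands.* Multiplying all $q_N$ on the right by a suitable fixed element of $K$ makes this limit generic and leaves the cosets unchanged. Choose $a$ with nonzero entries by Lemma 3.1, and take $\tau_j^N=D_N$ in (7). By (8) and Lemma 2.1, for large $N$ there are bounded $(\alpha,\beta)$ for which the three commands reach a point with the same $(e^{i\psi},z,U)$ as $q_N$. This point lies in $q_NK$, and the length is $O(D_N)$.

*Four commands.* The fourth command will be a long spin with a slow drift. The spin corrects $\psi$ and the drift corrects $s$.

Choose $\theta_*$ so that $\big(e^{i(\psi_*-\theta_*)},\zeta,U_*\exp(-\lambda\theta_*\hat{\mathbf e}_3)\big)$ is generic; only countably many values are excluded. By Lemma 3.1, this point equals $\Psi_a(\alpha^0,\beta^0)$, where $\Psi_a$ is a local diffeomorphism at $(\alpha^0,\beta^0)$ and the entries of $a$ are distinct and nonzero.

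For each $\eta>0$, the integers $k$ with $\operatorname{dist}(\lambda k,\mathbb Z)<\eta$ have bounded gaps. Hence, for any fixed $M>0$, there are integers $k_N=MD_N+o(D_N)$ with $\operatorname{dist}(\lambda k_N,\mathbb Z)\to0$. Put $\theta_4^N=\theta_*+2\pi k_N$. By (4), uniformly for bounded $\sigma$, the $z$-component of $E(\sigma,\theta_4^N)$ tends to $0$ and its $\mathsf{SO}(3)$-component tends to $\exp(\lambda\theta_*\hat{\mathbf e}_3)$.

Take $v_2^N$ as in (7), with $\tau_2^N=D_N$ if $a_2$ is finite. Determine $\tau_1^N$ and $\tau_3^N$ from

$$
\tau_1^N(a_1,1)+\tau_3^N(a_3,1)=(s_N,\psi_N)-v_2^N-(0,\theta_4^N). \tag{9}
$$

The right-hand side is $(0,-2\pi MD_N)+O(D_N)$, with an implied constant independent of $M$ for large $N$. Since $a_1$ and $a_3$ are distinct and nonzero, a large fixed $M$ gives $D_N\le|\tau_j^N|=O(D_N)$ for $j=1,3$.

Let $(s,\psi,z,U)$ now be the point reached by the three commands $v_j^N(\alpha_j,\beta_j)$ followed by $(\sigma,\theta_4^N)$. Set

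$$
f_N(\alpha,\beta,\sigma)=(s-s_N,\ \psi-\psi_N,\ z/L_N,\ U).
$$

By Lemma 3.2, (8), and (9), a subsequence of $f_N$ converges uniformly on compact sets to

$$
f(\alpha,\beta,\sigma)=\Big(\sigma+A(\alpha,\beta),\ \ \textstyle\sum_j\alpha_j+b,\ \ Z_a(\alpha),\ \ W_a(\beta)\exp(\lambda\theta_*\hat{\mathbf e}_3)\Big),
$$

where $A$ is affine and $b$ is constant.

We have $\psi\equiv\sum\alpha_j+\theta_*$ and $\psi_*\equiv\sum\alpha_j^0+\theta_*$ modulo $2\pi$, so $\sum\alpha_j^0+b\in2\pi\mathbb Z$. Since $\Psi_a$ is $2\pi$-periodic in $\alpha_1$, we may assume that $\sum\alpha_j^0+b=0$. Then $f$ is a local diffeomorphism at $(\alpha^0,\beta^0,-A(\alpha^0,\beta^0))$, with the value $(0,0,\zeta,U_*)$. By Lemma 2.1, for large $N$ the map $f_N$ takes the value $(0,0,z_N/L_N,U_N)$ in a fixed compact set. So four commands of total length $O(D_N)$ reach $q_N$. ∎

Prescribing equal initial and final wheel angles gives a statement about geometric phases.

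**Corollary 3.4.** *At any base point of the shape space, every element of $\mathsf{SO}(3)\times\mathbb R^2$ is the holonomy of a closed polygon with at most four sides, possibly self-intersecting. The holonomies of triangles form a set of measure zero.*

*Proof.* Apply Theorem 3.3 to targets with $s=\psi=0$. Triangles with a given vertex depend on only four parameters. ∎

## 4. Approximate Controllability

The null sets in Theorem 3.3 turn out to be dense.

**Theorem 4.1.** *The orientations and positions reached by two commands are dense in $Q/K$, and those reached by one are not. The configurations reached by three commands are dense in $Q$, and those reached by two are not.*

*Proof.* *Two commands in $Q/K$.* Let $\Gamma\subset\mathsf{SE}(2)\times\mathsf{SO}(3)$ be the closure of the set of triples $(e^{i\psi},z,U)$ produced by one command. If $\sqrt{a^2+\lambda^2}$ is irrational, Kronecker's theorem shows that $(P_a(\alpha),W_a(\beta))\in\Gamma$ for all $\alpha,\beta$. By continuity this holds for every real $a$. Taking $\alpha=0$, and letting $a\to\infty$ if necessary, we find that $\Gamma$ contains $(\mathrm{id},W)$ for every rotation $W$ about an axis orthogonal to $\mathbf e_2$.

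Consider a coset with $\operatorname{Im}z\neq0$, and put $a=|z|^2/(2\operatorname{Im}z)$. Then $z=P_a(\alpha)(0)$ for some $\alpha$. Choose a representative $(s,\psi,z,U)$ with $\psi=\alpha$, and a unit vector $\mathbf m\perp\mathbf e_2$ with $\mathbf n(a)\cdot(U-I)\mathbf m=0$. Then $U\mathbf m=W_a(\beta)\mathbf m$ for some $\beta$, so $W_a(-\beta)U$ is a rotation about $\mathbf m$. Thus $(e^{i\psi},z,U)\in\Gamma\cdot\Gamma$, which proves density.

*One command in $Q/K$.* By (4), a single command with $z\ne0$ has $e^{i\psi}=z/\bar z$ and $U_{13}=U_{31}$. Since $U=R^{-1}\exp(\psi\hat{\mathbf e}_3)$, this confines $(R,z)$ to a proper closed subset of $\{z\ne0\}$.

*Three commands in $Q$.* It suffices to approximate points $(s,\psi,z,U)$ with $(e^{i\psi},z,U)$ generic. By Lemma 3.1, write this triple as $\Psi_a(\alpha,\beta)$. We may take the entries of $a$ finite, distinct, and nonzero, with $(\mathbf n(a_1)\cdot\mathbf e_1)/(\mathbf n(a_2)\cdot\mathbf e_1)$ irrational. In (7), take

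$$
\tau^N=N(a_2-a_3,\ a_3-a_1,\ a_1-a_2),
$$

so that $\sum_jv_j^N=0$. By Lemma 3.2 and (8), the points reached converge along a subsequence to

$$
\Big(A(\alpha,\beta),\ \textstyle\sum_j\alpha_j+b,\ Z_a(\alpha),\ W_a(\beta)\Big),
$$

with $A$ affine and $b\in2\pi\mathbb Z$. Adding a multiple of $2\pi$ to $\alpha_1$ makes the second component equal to $\psi$. Adding multiples of $2\pi$ to $\beta_1$ and $\beta_2$ changes only the first component. By the last assertion of Lemma 3.2, it changes that component by the elements of a dense subgroup of $\mathbb R$.

*Two commands in $Q$.* The exponential map of $\mathsf{SO}(3)$ is $1$-Lipschitz for the standard bi-invariant metric. Hence the $U$-component of $E(v_1,v_2)$ lies within $\lambda|v_1+v_2|$ of the identity. No point $(0,0,0,U)$ with $U\neq I$ can be approximated. ∎

## 5. Steering within a Constant Factor of the Minimal Length

### 5.1. Nilpotent Approximation

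The Lie algebra of $Q$ consists of the quadruples $(s,\psi,z,\mathbf a)$, with the bracket

$$
[(s,\psi,z,\mathbf a),(s',\psi',z',\mathbf a')]=\big(0,0,i(\psi z'-\psi'z),\mathbf a\times\mathbf a'\big).
$$

Let $X_1=(1,0,1,\mathbf e_1)$ and $X_2=(0,1,0,\lambda\mathbf e_3)$. We identify a command $(\sigma,\theta)$ with $\sigma X_1+\theta X_2$, so that $E(v)=\exp v$. Together with

$$
\begin{aligned}
X_3&=[X_1,X_2]=(0,0,-i,-\lambda\mathbf e_2), & X_4&=[X_1,X_3]=(0,0,0,-\lambda\mathbf e_3),\\
X_5&=[X_2,X_3]=(0,0,1,\lambda^2\mathbf e_1), & X_6&=[X_1,X_4]=(0,0,0,\lambda\mathbf e_2),\\
X_7&=[X_2,X_6]=(0,0,0,-\lambda^2\mathbf e_1),
\end{aligned} \tag{10}
$$

these vectors form a basis. We declare it orthonormal and give its elements the weights $(m_1,\dots,m_7)=(1,1,2,3,3,4,5)$. With $\mu=\lambda^2-1$, the other brackets of total weight at most five are

$$
\begin{gathered}
[X_1,X_5]=[X_2,X_4]=0,\qquad [X_2,X_5]=\mu X_6-X_3,\\
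[X_1,X_6]=-X_4,\qquad[X_3,X_4]=-X_7,\qquad[X_3,X_5]=-\lambda^2X_4 .
\end{gathered}
$$

Define $\delta_\varepsilon X_j=\varepsilon^{m_j}X_j$. The bracket $[A,B]_\varepsilon=\delta_\varepsilon^{-1}[\delta_\varepsilon A,\delta_\varepsilon B]$ is then polynomial in $\varepsilon$. At $\varepsilon=0$ it is nilpotent of step five. Its nonzero relations are the five defining brackets in (10), together with $[X_2,X_5]_0=\mu X_6$ and $[X_3,X_4]_0=-X_7$. Let $\mathsf N$ be the corresponding simply connected group, identified with its Lie algebra, and let $*$ be its product.

The following facts are standard (cf. [1]); we include the short proof.

**Lemma 5.1.**

1. *As $\varepsilon\to0$, the map*
$$F_\varepsilon(A_1,\dots,A_n)=\delta_\varepsilon^{-1}\log(\exp\delta_\varepsilon A_1\cdots\exp\delta_\varepsilon A_n)$$
*converges to $A_1*\cdots*A_n$, uniformly on compact sets.*
2. *There is $c_0>0$ such that, for $0<\varepsilon\le1$, a control of length $\ell\le c_0\varepsilon$ ends at a point $\exp\delta_\varepsilon B$ with $|B|\le2\ell/\varepsilon$.*

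*Proof.* In the Baker–Campbell–Hausdorff series, the terms of degree at least six contribute $\varepsilon^{-5}O(\varepsilon^6)$ to $F_\varepsilon$. The remaining terms are Lie polynomials for $[\cdot,\cdot]_\varepsilon$, and they converge to those for $[\cdot,\cdot]_0$. This proves the first assertion.

For the second, let $\Phi(t)=t/(1-e^{-t})$. Choose $c_0$ so that the series $\Phi([B,\cdot\,]_\varepsilon)$ converges and has norm at most $2$ whenever $|B|\le3c_0$ and $0<\varepsilon\le1$. The solution of

$$
\dot B=\varepsilon^{-1}\Phi([B,\cdot\,]_\varepsilon)(\dot sX_1+\dot\psi X_2),\qquad B(0)=0,
$$

exists throughout and satisfies $|B|\le2\ell/\varepsilon$. By the formula for the derivative of $\exp$, the curve $\exp\delta_\varepsilon B$ is the trajectory of the control. ∎

For computations we use coordinates $(x,y,y_3,\dots,y_7)$ on $\mathsf N$, centered at the identity, in which

$$
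X_1=\partial_x+y\,\partial_3+y_3\,\partial_4+\tfrac{y^2}2\,\partial_5+\big(y_4+\tfrac{\mu y^3}6\big)\partial_6+\big(\tfrac{y_3^2}2-\tfrac{\mu y^4}{24}\big)\partial_7,\qquad X_2=\partial_y .
$$

Direct differentiation shows that these fields generate a complete frame with the relations of $[\cdot,\cdot]_0$. In particular, $X_4=\partial_4+y_3\partial_7$, $X_6=-\partial_6+y\partial_7$, and $X_7=\partial_7$. Thus $v_1*\cdots*v_n$ is found by integrating

$$
\begin{gathered}
dy_3=y\,dx,\qquad dy_4=y_3\,dx,\qquad dy_5=\tfrac12y^2dx,\\
dy_6=\big(y_4+\tfrac{\mu}6y^3\big)dx,\qquad dy_7=\big(\tfrac12y_3^2-\tfrac{\mu}{24}y^4\big)dx
\end{gathered} \tag{11}
$$

along the polygonal path in the $(x,y)$-plane with edges $v_1,\dots,v_n$. The abelian subgroup $\mathsf N_0=\operatorname{span}\{X_4,X_7\}$ is the set $\{x=y=y_3=y_5=y_6=0\}$.

### 5.2. A Hexagon and a Quadrilateral

**Lemma 5.2.** *Each of the maps*

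$$
(v_1,\dots,v_6)\mapsto v_1*\cdots*v_6,\qquad\quad (v_1,\dots,v_4,B)\mapsto v_1*\cdots*v_4*B\quad(B\in\mathsf N_0)
$$

*takes the value $0\in\mathsf N$ at a point where it is a submersion.*

*Proof.* We use the closed polygons with the edges

$$
(3,1),\ (-1,0),\ (0,-1),\ (-3,1),\ (1,0),\ (0,-1)\qquad\text{and}\qquad(0,1),\ (1,-1),\ (-2,1),\ (1,-1).
$$

Along both, $\oint y^k\,dx=0$ for every $k\geq 1$. Vertical edges contribute nothing to (11). For the other edges of the hexagon we find:

| Edge | 1 | 2 | 4 | 5 |
|---|:-:|:-:|:-:|:-:|
| final $y_3$ | $3/2$ | $1/2$ | $-1$ | $0$ |
| final $y_4$ | $3/2$ | $1/2$ | $1/2$ | $0$ |
| $\int y_4\,dx$ | $9/8$ | $-11/12$ | $-3/8$ | $1/6$ |
| $\int y_3^2\,dx$ | $27/20$ | $-13/12$ | $-3/5$ | $1/3$ |

The last two rows sum to zero, so the product of the six edges is $0$.

For the quadrilateral, edges 2, 3, 4 end with $(y_3,y_4)=(\frac12,\frac13),\ (-\frac12,0),\ (0,-\frac16)$. They contribute $\frac18,\ 0,\ -\frac18$ to $\int y_4\,dx$. Hence the product of the four edges lies in $\mathsf N_0$, and we take $B$ to be its inverse.

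It remains to check the ranks. Let $\gamma(t)$ be the lifted path in $\mathsf N$, traversing edge $j$ for $t\in[j-1,j]$. The right-trivialized derivative of either map with respect to the $X_i$-component of $v_j$ is $\int_{j-1}^j\operatorname{Ad}_{\gamma(t)}X_i\,dt$. Let $p$ be a covector annihilating the image of the derivative, and put $H_i(t)=\langle p,\operatorname{Ad}_{\gamma(t)}X_i\rangle$. Then $H_1$ and $H_2$ have mean zero on each edge, and

$$
\begin{gathered}
(\dot H_2,-\dot H_1)=H_3\,(\dot x,\dot y),\qquad \dot H_3=\dot xH_4+\dot yH_5,\\
\dot H_4=\dot xH_6,\qquad \dot H_5=\mu\dot yH_6,\qquad \dot H_6=\dot yH_7,\qquad \dot H_7=0.
\end{gathered}
$$

Hence, on edge $j$, we have $(H_2,-H_1)=f\,v_j$ for a function $f$ of mean zero with $\dot f=H_3$. Consecutive edges are not parallel, so $H_1=H_2=0$ at their common vertex. On every edge other than the first and the last, $f$ therefore vanishes at both ends. It follows that $H_3$ is orthogonal there to all affine functions of $t$.

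Moreover, $H_6$ is an affine function of $y$ with slope $H_7$. On each edge, $H_3$ is a polynomial of degree at most three, with $\ddot H_3=(\dot x^2+\mu\dot y^2)H_6$. A polynomial $g$ of degree at most three that is orthogonal to $1$ and $t$ on $[0,1]$ satisfies

$$
60\,g(0)=3g''(0)+2g''(1),\qquad60\,g(1)=2g''(0)+3g''(1), \tag{12}
$$

as one checks on $6t^2-6t+1$ and $20t^3-30t^2+12t-1$.

For the hexagon, let $b_0$ and $b_1$ be the values of $H_6$ at $y=0$ and $y=1$. By (12), continuity of $H_3$ at the vertices joining edges 2, 3, 4, 5 gives

$$
5b_1=\mu(2b_0+3b_1),\qquad\mu(3b_0+2b_1)=(9+\mu)(3b_0+2b_1),\qquad(9+\mu)(2b_0+3b_1)=5b_1 .
$$

Hence $3b_0+2b_1=2b_0+3b_1=0$, so $H_6=H_7=0$.

For the quadrilateral, varying $B$ in the direction $X_7$ gives $H_7=0$, so $H_6$ is constant. Continuity of $H_3$ between edges 2 and 3 gives $(1+\mu)H_6=(4+\mu)H_6$. Again $H_6=0$.

In both cases $H_4$ and $H_5$ are now constant. On edges 2 and 3, the function $H_3$ is affine and orthogonal to affine functions, so it vanishes. These edges are not parallel, so $H_4=H_5=0$. All the $H_i$ thus vanish at their common vertex, and $p=0$. ∎

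### 5.3. Pentagons

**Lemma 5.3.** *If $v_1*\cdots*v_5$ has $x=y=y_3=y_4=y_5=0$, then it also has $y_6=0$.*

*Proof.* The polygon is closed; call its vertices $0,p_1,\dots,p_4$, and let $\chi$ be its winding number. Integration by parts in (11) gives

$$
y_4=-\oint xy\,dx,\qquad y_6=\oint\big(\tfrac12x^2y+\tfrac\mu6y^3\big)dx .
$$

By Green's theorem, the hypothesis says that the integrals of $\chi$, $x\chi$, and $y\chi$ vanish. It suffices to show that $\chi=0$ almost everywhere.

The function $\chi$ is the sum of the signed indicator functions of the triangles $(0,p_j,p_{j+1})$, $j=1,2,3$. With $\Delta_j=\det(p_j,p_{j+1})$, the hypothesis becomes

$$
\sum_{j=1}^3\Delta_j=0,\qquad\sum_{j=1}^3\Delta_j(p_j+p_{j+1})=0. \tag{13}
$$

Suppose first that $\Delta_2=0$. If $\Delta_1=0$, all three triangles are degenerate. Otherwise $p_1+p_2=p_3+p_4$, and $p_3=tp_2$ for some $t$. Then $-\Delta_1=\Delta_3=-t\Delta_1$, so $t=1$. Hence $p_3=p_2$ and $p_4=p_1$, and the first and third triangles cancel.

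If $\Delta_2\ne0$, a linear change of variables gives $p_2=(1,0)$ and $p_3=(0,1)$. Write $p_1=(a,b)$ and $p_4=(a',b')$. Then (13) reduces to

$$
a'+b=1,\qquad b(a-a')=0,\qquad a'(b'-b)=0 .
$$

There are three cases:

- If $a'b\ne0$, then $p_1=p_4$ lies on the line through $p_2$ and $p_3$.
- If $b=0$, then $p_4=p_2$, and $0,p_1,p_2$ are collinear.
- If $a'=0$, then $p_1=p_3$, and $0,p_3,p_4$ are collinear.

In each case the polygon consists of a segment traversed in both directions and a loop contained in a line. So $\chi=0$ almost everywhere. ∎

### 5.4. Four and Six Commands

We can now complete the table.

**Theorem 5.4.** *There is a constant $C$, depending only on the parameters of the robot, such that:*

1. *every orientation and position $qK$ is reached by four commands of total length at most $C\,d(qK)$;*
2. *every configuration $q\in Q$ is reached by six commands of total length at most $C\,d(q)$.*

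*With one command fewer, each statement is false for every $C$.*

*Proof.* Since $J>0$, we have $\lambda>1$ and $\mu>0$. The Lie algebra of $K$ is spanned by

$$
Y_4=X_4+\frac{\lambda}{\lambda-1}X_2=\frac{\lambda}{\lambda-1}(0,1,0,\mathbf e_3),\qquad Y_7=X_7+\frac{\lambda^2}{\mu}(X_5-X_1)=-\frac{\lambda^2}\mu(1,0,0,0).
$$

For $B=b_4X_4+b_7X_7\in\mathsf N_0$, put

$$
\Lambda_\varepsilon B=\delta_\varepsilon^{-1}(\varepsilon^3b_4Y_4+\varepsilon^5b_7Y_7)=B+O(\varepsilon^2|B|). \tag{14}
$$

Then $\delta_\varepsilon\Lambda_\varepsilon$ maps $\mathsf N_0$ onto the Lie algebra of $K$.

*Upper bounds.* By Lemma 5.1, the maps $F_\varepsilon(v_1,\dots,v_6)$ and $F_\varepsilon(v_1,\dots,v_4,\Lambda_\varepsilon B)$ converge to the two maps of Lemma 5.2. Lemma 2.1 then yields $\eta,C_0>0$ and $\varepsilon_0\in(0,1]$ with the following property:

> If $0<\varepsilon\le\varepsilon_0$, $|A|\le\eta$, and $q=\exp\delta_\varepsilon A$, then $q$ is reached by six commands and $qK$ by four, each with total length at most $C_0\varepsilon$.

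Let $M=\max\{1/c_0,\,2/\eta\}$, and consider a target of either kind at distance $d$. If $d=0$, no motion is needed. If $0<d\le\varepsilon_0/(2M)$, some control of length at most $2d$ reaches the target. By Lemma 5.1 with $\varepsilon=2Md$, its endpoint is $\exp\delta_\varepsilon A$ with $|A|\le\eta$. The property above gives the required commands, with length at most $2C_0Md$. If $d>\varepsilon_0/(2M)$, then $1+d$ is bounded by a constant multiple of $d$, and Theorem 3.3 applies.

*Lower bounds.* Let $q_\varepsilon=\exp\delta_\varepsilon(\eta X_6)$. By the property above, $d(q_\varepsilon)$ and $d(q_\varepsilon K)$ are at most $C_0\varepsilon$.

Suppose that the second statement held with five commands. Then $q_\varepsilon=E(\varepsilon v_1^\varepsilon,\dots,\varepsilon v_5^\varepsilon)$ with bounded $v_j^\varepsilon$, so $F_\varepsilon(v_1^\varepsilon,\dots,v_5^\varepsilon)=\eta X_6$ for small $\varepsilon$. Along a subsequence we obtain $v_1*\cdots*v_5=\eta X_6$. The only nonzero coordinate of this point is $y_6=-\eta$, which contradicts Lemma 5.3.

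Suppose that the first statement held with three commands. Then

$$
q_\varepsilon^{-1}E(\varepsilon v_1^\varepsilon,\varepsilon v_2^\varepsilon,\varepsilon v_3^\varepsilon)\in K
$$

with bounded $v_j^\varepsilon$. This point tends to the identity, so its logarithm lies in the Lie algebra of $K$ for small $\varepsilon$. Therefore

$$
F_\varepsilon(-\eta X_6,v_1^\varepsilon,v_2^\varepsilon,v_3^\varepsilon)=\Lambda_\varepsilon B_\varepsilon
$$

for some $B_\varepsilon\in\mathsf N_0$, and $B_\varepsilon$ is bounded by (14) and Lemma 5.1. Along a subsequence we obtain $v_1*v_2*v_3=(\eta X_6)*B$ with $B\in\mathsf N_0$.

This point has $x=y=y_3=0$ and $y_6=-\eta$. The first three equations say that $v_1,v_2,v_3$ form a closed triangle of zero area. They are thus collinear with sum zero, so $v_1*v_2*v_3=0$. This contradicts $y_6\ne0$. ∎

**Remark 5.5.** A control of length $\ell$, run at constant speed for a fixed time $T$, has energy $\frac12\int\|u\|^2dt=\ell^2/(2T)$, and no control of that length has less. Hence four and six are also the least numbers of commands that come within a constant factor of the minimal energy, for the two kinds of target.

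**Remark 5.6.** The assumption $J>0$ enters only through the vectors $Y_4$ and $Y_7$. All other entries of the table therefore remain valid for the limiting model $\lambda=1$ of [11, Remark 2.1]. For that model we do not determine the number in the first statement of Theorem 5.4.
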